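# Linearizing Guilt-by-Association Beyond Contraction: Sharp Error Exponents on Locally Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every prior belief is within $\varepsilon$ of one half, how far is Belief Propagation (BP) from its linearization, FaBP? A Taylor expansion suggests $\varepsilon^3$. On large graphs this can be wrong, because weak evidence may pile up at a few nodes.

We find the correct exponent for bounded-degree graphs whose small node sets span few edges. We assume that the FaBP matrix has a bounded inverse, and that the homophily factor $h$ lies in an explicit range. Our contributions are three: (a) for small $\varepsilon$, BP has exactly one fixed point near the uniform beliefs, and its root-mean-square distance from FaBP is $O(\varepsilon^{\zeta})$, up to a logarithm at one transition point, with an explicit $\zeta\in(1,3]$ and constants independent of the graph size; (b) the exponent is optimal for every integer bound on the edge density; (c) damped BP converges to this fixed point if the FaBP matrix is positive definite. On random $\Delta$-regular graphs the range is $0<|2h-1|<(\Delta-1)^{-1/2}$, with one singular value excluded, whereas the contraction condition for BP stops at $(\Delta-1)^{-1}$. There the exponent equals 3 up to $(\Delta-1)^{-5/6}$, and then falls continuously to 1.

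**Keywords:** Belief Propagation, linearization, non-backtracking matrix, error bounds, sparse graphs

## 1 Introduction

One faint rumor about a person means little. Thousands of them, all arriving at the same person, may amount to certainty. Belief Propagation accounts for this, since its beliefs saturate. A linear method keeps adding.

Koutra et al. [1, Theorem 1] approximate two-class BP by the linear system

$$[\mathbf I+a\mathbf D-c'\mathbf A]\,\hat{\mathbf b}_h=\boldsymbol\phi_h,\qquad a=\frac{4h_h^2}{1-4h_h^2},\quad c'=\frac{2h_h}{1-4h_h^2}, \tag{1}$$

which they call FaBP. Their derivation drops higher-order terms on the premise that all beliefs stay near $1/2$, and it gives no error bound. The user, however, controls only the priors. This leads to the following problem.

**Given:** a graph, a homophily factor, and arbitrary priors within $\varepsilon$ of $1/2$.

**Find:** the worst-case distance between FaBP and BP, uniformly in the number of nodes.

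Two cases are routine. On one fixed graph for which (1) is nonsingular, the implicit function theorem gives an error $O(\varepsilon^3)$, with constants that depend on the graph. If $|2h_h|(\Delta-1)<1$, where $\Delta$ is the maximum degree, BP contracts in the maximum norm and all beliefs remain near $1/2$.

We study what happens past this threshold. There, arbitrarily weak priors can cause an error of constant size at some nodes, even on a tree. Is FaBP still accurate on average? At what rate? Does BP find the solution that FaBP approximates? Our answers hold for weak priors, under assumptions (A1)–(A3) of Section 3: bounded degree and sparse small sets, an explicit range of $h_h$, and a bounded inverse in (1).

- *Error bounds*: the root-mean-square error is $O(\varepsilon^{\min\{3,p_*/2\}})$ for an explicit index $p_*>2$, with an extra logarithmic factor if $p_*=6$ (Theorem 1).
- *Optimality*: the exponent is attained for every integer density bound (Theorem 2), and also on random regular graphs (Corollary 1).
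- *Convergence*: if the matrix in (1) is positive definite, damped BP reaches the approximated fixed point geometrically from uniform messages (Theorem 3).

## 2 Related Work

**Linearized BP.** FaBP [1] was extended to several classes [2], to heterogeneous graphs [4], and to arbitrary pairwise models [3]. These papers give convergence criteria for the *linear* iteration. The statement closest to ours is Theorem 4 of Gatterbauer [3]. It identifies the labels of BP with those of the linear system in the limit of uniform priors and potentials, without a rate.

Linearizing BP produces the non-backtracking matrix [5]. The matrix in (1) is, up to scaling, the Bethe Hessian [6, 7], and the two are linked by the Ihara–Bass identity [11].

**Convergence of BP.** Mooij and Kappen [8, Corollary 3] prove that BP converges to a unique fixed point if $|2h_h|\rho(\mathbf B)<1$, where $\rho(\mathbf B)$ is the spectral radius of the non-backtracking matrix. On $\Delta$-regular graphs this reads $|2h_h|<1/(\Delta-1)$. Koehler [9] treats homophily of any strength when all priors favor the same class. Our priors have arbitrary signs. On forests and random regular graphs, our range extends to the Kesten–Stigum value $1/\sqrt{\Delta-1}$ [10].

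**Tools.** We borrow several ideas. Bounding a spectral radius through an edge orientation is due to Hayes [13]; see also Dvořák and Mohar [14]. Our Lemma 2 is an $\ell^p$ version, whose constant for trees is the classical one [16]. Controlling a perturbation with a strong and a weak norm follows Keller and Liverani [17]. Lemma 5 uses truncation in the manner of Stampacchia [18], and Lemma 6 uses the quadratic-form argument of Kotani and Sunada [12].

*Summary:* We know of no earlier error bound for FaBP that is uniform in the graph size beyond the contraction range, nor of a matching lower bound. Table 1 compares the guarantees.

**Table 1:** Guarantees for the linearization of BP.

| Work | Setting | Error rate | Lower bound |
|---|---|---|---|
| FaBP [1] | two classes, all quantities near uniform | No | No |
| Extensions [2–4] | several classes, all quantities near uniform | No | No |
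| This paper | two classes, weak priors, (A1)–(A3) | Yes | Yes |

## 3 Theorems and Error Exponents

In this section we state the upper bound and the lower bounds that match it. Table 2 lists the symbols.

**Table 2:** Symbols and definitions.

| Symbol | Definition |
|---|---|
| $n$, $\mathbf A$, $\mathbf D$ | number of nodes, adjacency matrix, diagonal matrix of the degrees $d_i$ |
| $\Delta$, $\nu$ | degree bound, and $\nu=\Delta-1$ |
| $h_h$, $\theta$, $\tau$ | $h_h=h-1/2$, $\ \theta=2h_h$, $\ \tau=\lvert\theta\rvert$ |
| $\boldsymbol\phi_h$, $\mathbf b_h$ | prior beliefs and BP beliefs, minus $1/2$ |
| $\mathbf M$, $\hat{\mathbf b}_h$ | matrix and solution of (1) |
| $\mathbf B$ | non-backtracking matrix on arcs: $(\mathbf Bz)_{i\to j}=\sum_{k\in N(i)\setminus j}z_{k\to i}$ |
| $\lVert x\rVert_q$ | $(\text{average of }\lvert x\rvert^q)^{1/q}$ over nodes or arcs; for matrices, the induced norm |

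We write BP in half log-odds. Put $\eta_i=\operatorname{artanh}(2\phi_h(i))$ and $f(t)=\operatorname{artanh}(\theta\tanh t)$. A *fixed point* is a vector $z$ on the arcs with $z=T(z)$. The update $T$ and the beliefs are

$$T(z)_{i\to j}=\eta_i+\sum_{k\in N(i)\setminus j}f(z_{k\to i}),\qquad 2b_h(i)=\tanh\Big(\eta_i+\sum_{k\in N(i)}f(z_{k\to i})\Big). \tag{2}$$

Fix $\Delta\ge3$, $1\le\beta\le\Delta/2$ and $0<\delta\le1$. For $p\ge2$, define

$$R=\frac{\Delta-\beta}{\beta},\qquad \Lambda_p=\beta\big(R^{1/p}+R^{1-1/p}\big),\qquad \gamma_p=1+\tau^2\nu-\tau\Lambda_p. \tag{3}$$

Our assumptions are the following.

- **(A1)** The graph is simple, its degrees lie between $1$ and $\Delta$, and every set $X$ of at most $\delta n$ nodes spans at most $\beta|X|$ edges.
- **(A2)** $0<\tau<1/\sqrt\nu$ and $\gamma_2>0$.
- **(A3)** $\mathbf M$ is invertible, and $\|\mathbf M^{-1}\|_2\le K$.

Isolated nodes are excluded only because FaBP is exact on them. As $p$ grows, $\Lambda_p$ moves monotonically from $2\sqrt{\beta(\Delta-\beta)}$ to $\Delta$. The *critical index* is

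$$p_*=\sup\{p\ge2:\gamma_p>0\}\in(2,\infty].$$

**Theorem 1 (Error of FaBP).** *Assume (A1)–(A3), and let $2\le q<p_*$. There are $\varepsilon_0,\rho_0,C>0$, depending only on $\Delta,\beta,\delta,\theta,K,q$, with the following property. If $\max_i|\phi_h(i)|\le\varepsilon\le\varepsilon_0$, then BP has exactly one fixed point with $\|\mathbf b_h\|_2\le\rho_0$. This* central *fixed point satisfies*

$$\|\mathbf b_h-\hat{\mathbf b}_h\|_q\le C\cdot\begin{cases}\varepsilon^3&\text{if }p_*>3q,\\ \varepsilon^3\log^{1/q}(1/\varepsilon)&\text{if }p_*=3q,\\ \varepsilon^{p_*/q}&\text{if }p_*<3q.\end{cases}$$

*Proof.* The messages can be large only on a small set. On that set, sparsity limits how fast evidence accumulates. Elsewhere BP is nearly linear, and (A3) applies. The lemmas are in Appendix A, and the proof is in Appendix B. □

In every case the error is $o(\varepsilon)$. The matrix $\mathbf M$ may be indefinite, and BP may have other fixed points far from the uniform beliefs.

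If $\delta=1$, Lemma 2 gives $\mathbf M\succeq\gamma_2\mathbf I$ and $\tau\rho(\mathbf B)<1$. Then (A3) is automatic, and by [8] the central fixed point is the only one. Table 3 shows some instances.

**Table 3:** Instances of Theorem 1.

| Graphs | $\beta$ | $\delta$ | Range of $\tau$ |
|---|---|---|---|
| all graphs | $\Delta/2$ | $1$ | $\tau<1/\nu$; here $p_*=\infty$ |
| planar graphs, $\Delta\ge6$ | $3$ | $1$ | includes $\tau\le1/\sqrt{12(\Delta-3)}$ |
| forests | $1$ | $1$ | $\tau<1/\sqrt\nu$ |
| random regular graphs | near $1$ | small | $\tau<1/\sqrt\nu$, with $\theta\ne1/\nu$ |

**Theorem 2 (Optimality).** *Assume (A2), and let $2\le q<p_*$. For some $c>0$ and all sufficiently small $\varepsilon$, both independent of $n$, the following hold.*

*(i) On every graph satisfying (A1) and (A3), some priors with $\max_i|\phi_h(i)|\le\varepsilon$ give $\|\mathbf b_h-\hat{\mathbf b}_h\|_q\ge c\varepsilon^3$ at the central fixed point.*

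*(ii) Let $\beta$ be an integer and $p_*<\infty$. There are arbitrarily large graphs satisfying (A1) with $\delta=1$ and (A3) with $K=1/\gamma_2$, and priors with $\max_i|\phi_h(i)|\le\varepsilon$, such that $|b_h(i)-\hat b_h(i)|\ge1/2$ at $c\varepsilon^{p_*}n$ nodes or more. In particular, $\|\mathbf b_h-\hat{\mathbf b}_h\|_q=\Omega(\varepsilon^{p_*/q})$.*

*Proof.* See Appendix B. □

Thus, for integer $\beta$, $K\ge1/\gamma_2$ and $p_*\ne3q$, the worst-case error is $\Theta(\varepsilon^{\min\{3,p_*/q\}})$. Part (ii) with $\beta=1$ also explains why the error has to be averaged. For $1/\nu<\tau<1/\sqrt\nu$, the largest error at a node does not tend to zero with $\varepsilon$ uniformly in $n$, even on forests.

The same exponent appears on typical graphs.

**Corollary 1 (Random regular graphs).** *Let $\Delta\ge3$, $0<\tau<1/\sqrt\nu$ and $\theta\ne1/\nu$. Put*

$$\zeta=3\ \text{ if }\tau\le\nu^{-5/6},\qquad \zeta=\frac{\log\nu}{2\log(\tau\nu)}\ \text{ otherwise}.$$

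*For every $s>0$ there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\le\varepsilon_0$, a uniformly random $\Delta$-regular graph satisfies*

$$\varepsilon^{\zeta+s}\le\sup_{\max_i|\phi_h(i)|\le\varepsilon}\|\mathbf b_h-\hat{\mathbf b}_h\|_2\le\varepsilon^{\zeta-s}$$

*with probability tending to one as $n\to\infty$. Here $\mathbf b_h$ belongs to the central fixed point.*

*Proof.* See Appendix B. □

The priors may be chosen after seeing the graph. At the excluded value $\theta=1/\nu$, the system (1) is singular.

### 3.1 Arithmetic Examples

Take $\Delta=65$ and $\beta=1$. Then $p_*=6/\log_2(128|h_h|)$ for $|h_h|>1/128$. The 1-norm rule of [1, Lemma 5] allows $h_h<1/132$, and contraction in the maximum norm ends at $|h_h|=1/128$.

The root-mean-square error nevertheless stays cubic for $|h_h|<1/64$. Its worst-case order is $\varepsilon^2$ at $|h_h|=1/(32\sqrt2)$, and $\varepsilon^{3/2}$ at $|h_h|=1/32$. The exponent tends to 1 as $|h_h|$ approaches $1/16$.

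## 4 Analysis of Convergence

Here we give a condition under which BP finds the central fixed point. We use the damped iteration

$$z^{t+1}=(1-\omega)z^t+\omega T(z^t),\qquad z^0=0,\qquad \omega=\frac1{2\Delta}. \tag{4}$$

**Theorem 3 (Convergence).** *Assume (A1)–(A3), and let $\mathbf M$ be positive definite. There are $\varepsilon_0,C>0$ and $\lambda_0<1$, depending only on $\Delta,\beta,\delta,\theta,K$, such that $\max_i|\phi_h(i)|\le\varepsilon\le\varepsilon_0$ implies*

$$\|z^t-z^*\|_2\le C\lambda_0^t\,\varepsilon\quad\text{for all }t,$$

*where $z^*$ is the central fixed point.*

*Proof.* See Appendix C. □

On random regular graphs, $\mathbf M$ is positive definite with high probability for $-1/\sqrt\nu<\theta<1/\nu$. This includes the whole heterophily range of Corollary 1.

Suppose instead that $\mathbf M$ has a negative eigenvalue. Then the matrix of (1) is singular at some value strictly between $0$ and $\theta$, so by Lemma 1, $\theta\mathbf B$ has a real eigenvalue above 1. The central fixed point is then linearly unstable already for uniform priors. Theorem 1 still applies to it, but we make no claim that BP converges to it.

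## 5 Conclusions

How accurate is FaBP on a large graph? For weak priors, and under (A1)–(A3), our findings are the following.

- *Error bounds*: FaBP approximates the central BP fixed point with root-mean-square exponent $\min\{3,p_*/2\}$, even where no uniform per-node bound exists (Theorem 1).
- *Optimality*: the exponent cannot be improved for integer $\beta$, or on random regular graphs (Theorem 2, Corollary 1).
- *Convergence*: positive definiteness of the FaBP matrix guarantees that damped BP finds this fixed point (Theorem 3).

For practitioners, this suggests that on locally sparse graphs the homophily factor can be of order $1/\sqrt\Delta$, rather than $1/\Delta$. The price is a small fraction of badly approximated nodes, and one should check that the FaBP matrix remains safely positive definite.

Our results are theoretical, and the constants depend on the maximum degree. Heavy-tailed degrees, more than two classes, and the need for the logarithm at $p_*=3q$ are left for future work.

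## Appendix A: Preliminaries - Analysis on Small Sets

We assume (A1) and (A2) throughout; among the lemmas of this appendix, only Lemma 4 uses (A3). The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\Delta,\beta,\delta,\theta,K$ and on the norm indices in use. Inequalities between vectors, and functions of vectors, are entrywise. A subgraph is *small* if it has at most $\delta n$ nodes.

Since $f'(t)=\theta(1-\tanh^2t)/(1-\theta^2\tanh^2t)$, we have

$$|f'(t)|\le\tau,\qquad |f'(t)-\theta|\le\tanh^2t\le\min\{1,t^2\}. \tag{5}$$

Put $m(t)=\min\{|t|,|t|^3\}$. By integration, $|f(t)-\theta t|\le m(t)$ and $|\tanh t-t|\le m(t)$.

Define the maps

$$(\mathbf Px)_{i\to j}=x_i,\qquad(\mathbf Qz)_i=\sum_{k\in N(i)}z_{k\to i},\qquad(\mathbf Jz)_{i\to j}=z_{j\to i}.$$

They satisfy $\mathbf B=\mathbf{PQ}-\mathbf J$, $\mathbf{QP}=\mathbf A$, $\mathbf{QJP}=\mathbf D$ and $\mathbf B^T=\mathbf{JBJ}$. All their $\ell^p$ norms are at most $C$, and $\|\mathbf B\|_p\le\nu$. Let

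$$\mathbf H(u)=\mathbf I-u\mathbf A+u^2(\mathbf D-\mathbf I),\qquad\text{so that}\quad\mathbf M=\mathbf H(\theta)/(1-\theta^2).$$

For a subgraph $F$, the matrices $\mathbf B_F$, $\mathbf Q_F$ and $\mathbf H_F$ are formed from the edges and degrees of $F$.

**Lemma 1 (Nodes and arcs; cf. [11]).** *For complex $|u|<1$, the matrix $\mathbf I-u\mathbf B$ is invertible if and only if $\mathbf H(u)$ is. In that case, with $\mathbf E=(\mathbf I-u\mathbf J)/(1-u^2)$,*

$$(\mathbf I-u\mathbf B)^{-1}=\mathbf E+u(1-u^2)\,\mathbf{EP}\,\mathbf H(u)^{-1}\mathbf{QE}. \tag{6}$$

*Moreover, if $z=\mathbf Px+u\mathbf Bz$, then $y=x+u\mathbf Qz$ solves $\mathbf H(u)y=(1-u^2)x$.*

*Proof.* We have $\mathbf I-u\mathbf B=\mathbf E^{-1}-u\mathbf{PQ}$ and $\mathbf I-u\mathbf{QEP}=\mathbf H(u)/(1-u^2)$. The Woodbury identity gives the first two claims. For the last one, $z=\mathbf{EP}y$, and so $y=x+u\mathbf{QEP}y$. □

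Every small subgraph $F$ has a *fractional orientation*. This is a choice of weights $o_{ij}\ge0$ on its arcs such that

$$o_{ij}+o_{ji}=1,\qquad o_i:=\sum_jo_{ij}\le\beta.$$

To obtain it, let each edge send one unit of flow to its endpoints, and give each node capacity $\beta$. By (A1) and the max-flow min-cut theorem, such a flow exists (cf. [15]).

**Lemma 2 (Small subgraphs).** *Let $F$ be small and $2\le p<p_*$. For real $|u|\le\tau$, we have $\mathbf H_F(u)\succeq\gamma_2\mathbf I$ and $\|\mathbf H_F(u)^{-1}\|_p\le1/\gamma_p$. Furthermore, $\tau\rho(\mathbf B_F)<1$, and the nonnegative matrix $(\mathbf I-\tau\mathbf B_F)^{-1}$ has $\ell^p$ norm at most $C$.*

*Proof.* Put $\kappa=R^{1/p}$ and $\kappa'=R^{1-1/p}$, so that $1\le\kappa\le\kappa'\le R\le\nu$. For $X,Y\ge0$, Young's inequality applied to $X$ and $Y/\kappa$ gives

$$X^{p-1}Y+XY^{p-1}\le vX^p+wY^p, \tag{7}$$

where

$$v=\Big(1-\frac1p\Big)\kappa+\frac{\kappa'}p,\qquad w=\frac1R\Big[\frac\kappa p+\Big(1-\frac1p\Big)\kappa'\Big].$$

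These numbers satisfy $\beta v+(\Delta-\beta)w=\Lambda_p$, and

$$v\ge1\ge w\ge\frac{\kappa+\kappa'}{2R}\ge R^{-1/2}>\tau.$$

Let $x$ be a real vector on the nodes of $F$, and let $t=|u|$. Apply (7) to each edge in both directions, with weights $o_{ij}$ and $o_{ji}$. With $d_i$ the degree in $F$, we get

$$\sum_i\operatorname{sgn}(x_i)|x_i|^{p-1}(\mathbf H_F(u)x)_i\ge\sum_i\Big[1+t^2(d_i-1)-t\big(o_iv+(d_i-o_i)w\big)\Big]|x_i|^p.$$

The bracket is nonincreasing in $d_i$ and in $o_i$. It is therefore at least its value at $(d_i,o_i)=(\Delta,\beta)$, which is $1+t^2\nu-t\Lambda_p$. This expression decreases on $[0,\tau]$, because $\Lambda_p\ge2\sqrt\nu>2\tau\nu$. So the bracket is at least $\gamma_p$.

For $p=2$ this is the first claim, and Hölder's inequality gives the second. By Lemma 1, $\mathbf I-t\mathbf B_F$ is invertible for all $t\in[0,\tau]$. The Perron–Frobenius theorem then gives $\tau\rho(\mathbf B_F)<1$. Hence the inverse is a nonnegative power series, and (6) bounds its norm. □

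**Lemma 3 (Localization).** *Let $e,g$ be arc vectors with $|e|\le\tau\mathbf B|e|+|g|$, and put $t=\sqrt{2\Delta/\delta}\,\|e\|_2$. There is a small subgraph $F$ such that $|e|\le t$ outside $F$, and*

$$|e|\le(\mathbf I-\tau\mathbf B_F)^{-1}\big(|g|+\Delta t\mathbf 1\big)\quad\text{on }F. \tag{8}$$

*Consequently, for $2\le p<p_*$,*

$$\|e\|_p\le C\big(\|e\|_2+\|g\|_p\big). \tag{9}$$

*Proof.* There are at most $\Delta n$ arcs. By Markov's inequality, at most $\delta n/2$ of them have $|e|>t$. Let $F$ consist of the edges that carry these arcs. On $F$ we have $|e|\le\tau\mathbf B_F|e|+\Delta t\mathbf 1+|g|$. Both claims now follow from Lemma 2. □

The next lemma shows that the linear system stays well conditioned when a small fraction of its slopes is changed arbitrarily within $[-\tau,\tau]$. We call $\mathbf S=\operatorname{diag}(s)$ *$\sigma$-close* if $|s|\le\tau$ and $\|s-\theta\mathbf 1\|_1\le\sigma$. For $p>2$ and $\alpha=1/2-1/p$, Hölder's inequality then gives

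$$\|(\mathbf S-\theta\mathbf I)e\|_2\le\|s-\theta\mathbf 1\|_{1/\alpha}\|e\|_p\le2\sigma^\alpha\|e\|_p. \tag{10}$$

**Lemma 4 (Robust inverse).** *Assume (A3), and let $2<p<p_*$. There is a constant $\sigma>0$ such that every $\sigma$-close $\mathbf S$ satisfies $\|(\mathbf I-\mathbf{BS})^{-1}\|_q\le C$ for all $2\le q\le p$.*

*Proof.* By (A3) and (6), $\|(\mathbf I-\theta\mathbf B)^{-1}\|_2\le C$. For any $e$, put $g=(\mathbf I-\mathbf{BS})e$. Then $(\mathbf I-\theta\mathbf B)e=\mathbf B(\mathbf S-\theta\mathbf I)e+g$, so (10) gives

$$\|e\|_2\le C\big(\sigma^\alpha\|e\|_p+\|g\|_p\big).$$

Also $|e|\le\tau\mathbf B|e|+|g|$. Substituting the last display into (9) and taking $\sigma$ small, we obtain $\|e\|_p\le C\|g\|_p$. This proves invertibility and the case $q=p$.

The matrix $\bar{\mathbf S}=\mathbf{JSJ}$ is also $\sigma$-close, and

$$\big((\mathbf I-\mathbf{BS})^{-1}\big)^T=\mathbf J(\mathbf I-\bar{\mathbf S}\mathbf B)^{-1}\mathbf J=\mathbf J\big[\mathbf I+\bar{\mathbf S}(\mathbf I-\mathbf B\bar{\mathbf S})^{-1}\mathbf B\big]\mathbf J.$$

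So the transpose is bounded on $\ell^p$. By duality, $(\mathbf I-\mathbf{BS})^{-1}$ is bounded on $\ell^{p/(p-1)}$. Riesz–Thorin interpolation covers all indices in between. □

Suppose now that $p_*<\infty$. Then $R>1$, and

$$1+\tau^2\nu=\tau\Lambda_{p_*}<\tau\Delta.$$

Put $\xi=R^{-1/p_*}$ and $\xi'=\xi^{p_*-1}$, so that $0<\xi'<\xi<1$. Their product is $1/R$ and their sum is $\Lambda_{p_*}/(\Delta-\beta)$. Hence they are the two roots of

$$\tau(\Delta-\beta)X^2-(1+\tau^2\nu)X+\tau\beta=0. \tag{11}$$

**Lemma 5 (Tail at the critical index).** *Let $p_*<\infty$, let $F$ be small, and put $w=(\mathbf I-\tau\mathbf B_F)^{-1}\mathbf 1$. For every $t>0$, at most $Cnt^{-p_*}$ arcs have $w>t$.*

*Proof.* Let $x=\mathbf 1+\tau\mathbf Q_Fw$. Since $0\le w_{i\to j}\le x_i$, it suffices to count the nodes with $x_i>t$. Lemma 1 gives $\mathbf H_F(\tau)x=(1-\tau^2)\mathbf 1$, and Lemma 2 gives $\sum_ix_i^2\le Cn$.

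*Step 1: make the graph regular.* Join each node $i$ of $F$ to the roots of $\Delta-d_i$ new infinite trees, in which every node has $\nu$ children. Give a new node at distance $k$ from $i$ the value $\tau^kx_i$. Orient the new edges towards $F$, so that $o_j\le\beta$ still holds at every node. In the resulting $\Delta$-regular graph,

$$(1+\tau^2\nu)x_i-\tau\sum_{j\in N(i)}x_j$$

equals $1-\tau^2$ at the old nodes and $0$ at the new ones. Since $\tau^2\nu<1$, we still have $\sum_ix_i^2\le Cn$. Put $c_0=1/(\tau\Delta-1-\tau^2\nu)>0$ and $y_i=x_i+c_0$. Then, at every node,

$$(1+\tau^2\nu)y_i\le\tau\sum_{j\in N(i)}y_j. \tag{12}$$

*Step 2: truncate.* For $t>0$, equation (11) and $o_i\le\beta$ give

$$(1+\tau^2\nu)t=\tau\big[\beta t/\xi+(\Delta-\beta)\xi t\big]\ge\tau\sum_{j\in N(i)}\big[o_{ij}t/\xi+o_{ji}\xi t\big].$$

Subtract this from (12), and take positive parts:

$$(1+\tau^2\nu)(y_i-t)_+\le\tau\sum_{j\in N(i)}\big[o_{ij}(y_j-t/\xi)_++o_{ji}(y_j-\xi t)_+\big].$$

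Now sum over $i$. On the right, node $j$ contributes $\tau$ times

$$(\Delta-o_j)(y_j-t/\xi)_++o_j(y_j-\xi t)_+,$$

which is nondecreasing in $o_j$. Therefore $\Gamma(t)=\sum_i(y_i-t)_+$ satisfies

$$(1+\tau^2\nu)\Gamma(t)\le\tau(\Delta-\beta)\Gamma(t/\xi)+\tau\beta\,\Gamma(\xi t). \tag{13}$$

*Step 3: solve the recursion.* Let $t_k=(c_0+1)\xi^{-k}$ and $\Gamma_k=\Gamma(t_k)$. Then $\Gamma_0\le\sum_ix_i^2\le Cn$, and $\Gamma_k=0$ for large $k$ because $y$ is bounded. By (11) and (13),

$$\Gamma_{k+1}-\xi'\Gamma_k\ge\xi\,(\Gamma_k-\xi'\Gamma_{k-1})\qquad(k\ge1).$$

If one of these differences were positive, all later ones would be positive, which is impossible. Hence $\Gamma_k\le(\xi')^k\Gamma_0$. The number of nodes with $y_i\ge2t_k$ is thus at most

$$\Gamma_k/t_k\le Cn(\xi\xi')^k\le Cnt_k^{-p_*}.$$

The levels $t_k$ are geometric, so the claim follows for all $t\ge2t_0$. For smaller $t$ it is trivial. □

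## Appendix B: Proofs of Section 3 (Theorems)

**Proof of Theorem 1.** Fix $p\in(q,p_*)$, and take $\sigma$ from Lemma 4. For $\varepsilon\le1/4$ we have $|\eta|\le C\varepsilon$ and $|\eta-2\boldsymbol\phi_h|\le C\varepsilon^3$.

For arc vectors $z,z'$, let $\mathbf S(z,z')$ be the diagonal matrix of the secant slopes of $f$ between $z$ and $z'$, with the derivative used where they coincide. By (5), its entries satisfy $|s|\le\tau$ and

$$|s-\theta|\le\min\{1,z^2\}+\min\{1,z'^2\}. \tag{14}$$

*Existence.* On the ball $\|z\|_2^2\le\sigma$, the matrix $\mathbf S(z,0)$ is $\sigma$-close. By Lemma 4, the continuous map

$$z\mapsto\big(\mathbf I-\mathbf{BS}(z,0)\big)^{-1}\mathbf P\eta$$

takes values of $\ell^p$ norm at most $C\varepsilon$. For small $\varepsilon$ it maps the ball into itself, so Brouwer's theorem gives a fixed point $z^*$. Since $\mathbf S(z^*,0)z^*=f(z^*)$, we have $z^*=T(z^*)$. Moreover,

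$$\|z^*\|_p\le C\varepsilon,\qquad\text{and hence}\qquad\|\mathbf b_h\|_2\le C\varepsilon. \tag{15}$$

*Uniqueness.* Let $z$ be any fixed point, and put $y=\eta+\mathbf Qf(z)$, so that $2\mathbf b_h=\tanh y$. From $z_{i\to j}=y_i-f(z_{j\to i})$ we get

$$(1-\tau)\max\{|z_{i\to j}|,|z_{j\to i}|\}\le\max\{|y_i|,|y_j|\}.$$

Therefore $\min\{1,z_{i\to j}^2\}\le C\big(b_h(i)^2+b_h(j)^2\big)$.

Suppose two fixed points $z,z'$ both have beliefs of norm at most $\rho_0$. For a small enough constant $\rho_0$, (14) shows that $\mathbf S=\mathbf S(z,z')$ is $\sigma$-close. Since $(\mathbf I-\mathbf{BS})(z-z')=0$, Lemma 4 gives $z=z'$. By (15), $z^*$ is this fixed point once $\varepsilon_0$ is small.

*The linear messages.* Put $\hat z=(\mathbf I-\theta\mathbf B)^{-1}\mathbf P(2\boldsymbol\phi_h)$. By Lemma 1 and (A3),

$$2\hat{\mathbf b}_h=2\boldsymbol\phi_h+\theta\mathbf Q\hat z,\qquad\|\hat z\|_2\le C\varepsilon.$$

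Also $|\hat z|\le\tau\mathbf B|\hat z|+2\varepsilon\mathbf 1$. So (9) gives

$$\|\hat z\|_r\le C\varepsilon\quad\text{for each fixed }r\in[2,p_*). \tag{16}$$

If $p_*<\infty$, then (8) and Lemma 5 bound the fraction $\mu(t)$ of arcs with $|\hat z|>t$:

$$\mu(t)\le\min\{1,\,C(\varepsilon/t)^{p_*}\}. \tag{17}$$

*The error.* Let $e=z^*-\hat z$ and $\mathbf S=\mathbf S(z^*,\hat z)$, which is $\sigma$-close for small $\varepsilon$. Then

$$(\mathbf I-\mathbf{BS})e=\mathbf P(\eta-2\boldsymbol\phi_h)+\mathbf B\big(f(\hat z)-\theta\hat z\big).$$

By Lemma 4, $\|e\|_q\le C(\varepsilon^3+\|m(\hat z)\|_q)$.

Next let $y=\eta+\mathbf Qf(z^*)$ and $\hat y=2\hat{\mathbf b}_h$. The function $m$ increases with $|t|$, and $m(kt)\le k^3m(t)$ for $k\ge1$. It follows that

$$|\tanh y-\hat y|\le|y-\hat y|+m(\hat y)\le C\big(\varepsilon^3\mathbf 1+\mathbf Q|e|+\mathbf Qm(\hat z)\big).$$

Hence

$$\|\mathbf b_h-\hat{\mathbf b}_h\|_q\le C\big(\varepsilon^3+\|m(\hat z)\|_q\big). \tag{18}$$

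If $p_*>3q$, then (16) gives $\|m(\hat z)\|_q\le\|\hat z\|_{3q}^3\le C\varepsilon^3$. Otherwise we insert (17) into

$$\|m(\hat z)\|_q^q=\int_0^13q\,t^{3q-1}\mu(t)\,dt+\int_1^\infty q\,t^{q-1}\mu(t)\,dt.$$

The second integral is $O(\varepsilon^{p_*})$, because $q<p_*$. The first is $O(\varepsilon^{p_*})$ if $p_*<3q$, and $O(\varepsilon^{3q}\log(1/\varepsilon))$ if $p_*=3q$. Together with (18), this proves the theorem. □

**Proof of Theorem 2.** (i) Choose greedily a set $Z$ of at least $n/(1+\Delta^2)$ nodes at pairwise distance at least 3. Let $t=\varepsilon/\Delta$. For $i\in Z$ and $j\in N(i)$, set

$$z_{i\to j}=t,\qquad z_{j\to i}=-f(t),\qquad\eta_i=t+(d_i-1)f(f(t)),\qquad\eta_j=-f(t).$$

Set all other entries of $z$ and $\eta$ to zero. Substitution in (2) shows that $z$ is a fixed point, and $\max_i|\phi_h(i)|\le\varepsilon$.

The beliefs vanish outside $Z$. With $w=\tanh t$, for $i\in Z$ and $j\in N(i)$ we have

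$$2b_h(i)=\tanh\big(t-f(f(t))\big)=\frac{(1-\theta^2)w}{1-\theta^2w^2},\qquad2\phi_h(j)=-\theta w.$$

For small $\varepsilon$, this is the central fixed point. At each such $j$,

$$2(\mathbf M\mathbf b_h-\boldsymbol\phi_h)_j=-\frac{\theta w}{1-\theta^2w^2}+\theta w=-\frac{\theta^3w^3}{1-\theta^2w^2}.$$

There are at least $|Z|$ such nodes, so $\|\mathbf M(\mathbf b_h-\hat{\mathbf b}_h)\|_q\ge c\varepsilon^3$. Since $\|\mathbf M\|_q\le C$, the claim follows.

(ii) Take layers $V_0,\dots,V_r$ with $|V_k|=N\beta^{r-k}(\Delta-\beta)^k$, where $N\ge1$ is any integer. Join $V_k$ to $V_{k+1}$ by disjoint complete bipartite graphs that cover both layers, each with $\beta$ nodes in $V_k$ and $\Delta-\beta$ nodes in $V_{k+1}$.

All degrees are at most $\Delta$. Every node has at most $\beta$ neighbors in the preceding layer, so (A1) holds with $\delta=1$. Lemma 2 then gives (A3) with $K=1/\gamma_2$.

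Define a vector $x$ with value $x_k$ on $V_k$ by

$$x_0=1,\qquad x_1=\frac{1+\theta^2(\Delta-\beta-1)}{\theta(\Delta-\beta)},$$

$$\theta(\Delta-\beta)x_{k+1}-(1+\theta^2\nu)x_k+\theta\beta x_{k-1}=0\qquad(1\le k<r). \tag{19}$$

These equations say that $\mathbf Mx$ vanishes outside $V_r$. By (11), the characteristic roots of (19) have the distinct moduli $\xi$ and $\xi'$. Hence $|x_k|\le C\xi^k$ and $|\mathbf Mx|\le C\xi^r$, with $C$ independent of $r$.

Choose the least $r\ge1$ with $C\xi^r\le\varepsilon$, and set $\boldsymbol\phi_h=\mathbf Mx$. Then $\hat{\mathbf b}_h=x$ equals 1 on $V_0$, whereas every BP belief has $|b_h(i)|<1/2$. Finally,

$$|V_0|/n\ge cR^{-r}=c\,\xi^{rp_*}\ge c\,\varepsilon^{p_*}.\qquad\square$$

**Proof of Corollary 1.** We use three known facts about a random $\Delta$-regular graph. Each holds with probability tending to one.

1. Apart from one eigenvalue $\Delta$, all adjacency eigenvalues have modulus at most $2\sqrt\nu+o(1)$ [19].
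2. For every $\beta>1$ there is $\delta>0$ such that every set $X$ of at most $\delta n$ nodes has at least $(\Delta-2\beta)|X|$ outgoing edges [20, Section 4.6]. Equivalently, $X$ spans at most $\beta|X|$ edges.
3. For fixed $r$, the ball of radius $r+1$ induces a tree around all but $o(n)$ nodes [21].

*Upper bound.* One eigenvalue of $\mathbf H(\theta)$ is $(1-\theta)(1-\theta\nu)\ne0$. By fact 1, the others are at least $(1-\tau\sqrt\nu)^2-o(1)$. So (A3) holds with a constant $K$, and $\mathbf M$ is positive definite if $\theta<1/\nu$.

For $\beta=1$ we have

$$\gamma_p=(1-\tau\nu^{1/p})(1-\tau\nu^{1-1/p}).$$

Thus $p_*=\log\nu/\log(\tau\nu)$ if $\tau\nu>1$, and $p_*=\infty$ otherwise. In both cases $\zeta=\min\{3,p_*/2\}$. For any fixed $p\in[2,p_*)$, the quantity $\gamma_p$ stays positive when $\beta$ is slightly larger than 1. Fact 2 and Theorem 1 now give the upper bound.

*Lower bound.* If $\zeta=3$, use Theorem 2(i). Otherwise let $x_k$ solve (19) with $\beta=1$, $x_0=1$ and $x_1=(1+\theta^2\nu)/(\theta\Delta)$. Then $|x_k|\le C\xi^k$, where $\xi=1/(\tau\nu)$.

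Call a node $i$ *good* if its ball of radius $r+1$ induces a tree. By fact 3, at least $n/2$ nodes are good. For a good node $i$, let $x^{(i)}$ equal $x_k$ at distance $k\le r$ from $i$, and zero elsewhere. Then $\mathbf Mx^{(i)}$ is supported in the ball, and its entries have modulus at most $C\xi^r$.

Let $V\le C\nu^r$ be the size of such a ball; no ball of the same radius is larger. Let $\ell=O(r)$ be the least integer with $\ell!\ge2V$. Mark each good node independently with probability $1/V$. Discard a marked node if some node of its ball lies in the balls of $\ell$ other marked nodes. A marked node is discarded with probability at most

$$V\binom V\ell V^{-\ell}\le V/\ell!\le1/2.$$

Hence there is a set $Z$ of at least $n/(4V)$ good nodes whose balls cover each node at most $\ell$ times.

Let $x=\sum_{i\in Z}\pm x^{(i)}$, with independent uniform signs. By symmetry, each $i\in Z$ has $|x(i)|\ge1$ with probability at least $1/2$. Fix signs for which this holds on at least half of $Z$, and put $\boldsymbol\phi_h=\mathbf Mx$.

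Then $|\boldsymbol\phi_h|\le Cr\xi^r$, and the error is at least $1/2$ on a fraction $c\nu^{-r}$ of the nodes. Take the least $r\ge1$ with $Cr\xi^r\le\varepsilon$. Since $\nu^{-r}=\xi^{rp_*}$, the root-mean-square error is at least $c\,(\varepsilon/\log(1/\varepsilon))^{p_*/2}$. This exceeds $\varepsilon^{\zeta+s}$ for small $\varepsilon$. □

## Appendix C: Proofs of Section 4 (Convergence)

We first treat the linearization of (4), whose matrix is $\mathbf L=(1-\omega)\mathbf I+\omega\theta\mathbf B$.

**Lemma 6 (Linear stability).** *Under the assumptions of Theorem 3, $\|\mathbf L^k\|_2\le C(1-c)^k$ for all $k$.*

*Proof.* Let $\lambda$ be complex with $|\lambda|\ge1$. Put $\lambda'=\lambda-1+\omega$ and $u=\omega\theta/\lambda'$. Then $|\lambda'|\ge\omega$, $|u|\le\tau$, and $\lambda\mathbf I-\mathbf L=\lambda'(\mathbf I-u\mathbf B)$.

For a complex vector $x$ with $x^*x=1$, factor

$$x^*\mathbf H(u)x=(1-\mu_1u)(1-\mu_2u),$$

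where $\mu_1+\mu_2=x^*\mathbf Ax\in[-\Delta,\Delta]$ and $\mu_1\mu_2=x^*(\mathbf D-\mathbf I)x\in[0,\nu]$. Order the roots so that $|\mu_2|\le|\mu_1|$. Then $|\mu_2|\le\sqrt\nu$, and so $|1-\mu_2u|\ge1-\tau\sqrt\nu$. If the roots are not real, they are conjugate, and the same bound holds for $\mu_1$.

If they are real, then $|\mu_1|\le\Delta$. Positive definiteness and (A3) give

$$(1-\mu_1\theta)(1-\mu_2\theta)\ge(1-\theta^2)/K.$$

Since $0<1-\mu_2\theta<2$, we get $1-\mu_1\theta\ge c$. So $\ell=1-\omega(1-\mu_1\theta)$ lies in $[0,1-\omega c]$, and

$$|1-\mu_1u|=\frac{|\lambda-\ell|}{|\lambda'|}\ge\frac{|\lambda|-1+\omega c}{|\lambda|+1}\ge\frac{\omega c}2.$$

In all cases $|x^*\mathbf H(u)x|$ is bounded below by a positive constant, so $\|\mathbf H(u)^{-1}\|_2\le C$. By (6), $\|(\lambda\mathbf I-\mathbf L)^{-1}\|_2\le C$ for all $|\lambda|\ge1$, where we may take $C\ge1$. A Neumann series extends this, with bound $2C$, to $|\lambda|\ge1-1/(2C)$. Cauchy's formula on the circle of that radius proves the lemma. □

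**Proof of Theorem 3.** Fix $p\in(2,p_*)$ and $\alpha=1/2-1/p$. The error $e^t=z^t-z^*$ satisfies

$$e^{t+1}=\mathbf L_te^t,\qquad\mathbf L_t=(1-\omega)\mathbf I+\omega\mathbf{BS}_t,\qquad\mathbf S_t=\mathbf S(z^t,z^*).$$

Note that $\|\mathbf L_t\|_p\le2$.

*Step 1: an inequality between two norms.* For a small subgraph $F$, put $\mathbf N_F=(1-\omega)\mathbf I+\omega\tau\mathbf B_F$. This matrix is nonnegative, and by Lemma 2,

$$\sum_{k\ge0}(k+1)\mathbf N_F^k=\omega^{-2}(\mathbf I-\tau\mathbf B_F)^{-2}$$

has $\ell^p$ norm at most $C$. Hence $\|\mathbf N_F^k\|_p\le C/(k+1)$. Using Lemma 6 as well, fix a constant $k$ such that $\|\mathbf L^k\|_2\le1/2$, and $\|\mathbf N_F^k\|_p\le1/2$ for every small $F$.

Let $X$ be the set of arcs where $|e^{t+k}|>C_1\|e^{t+k}\|_2$. Then $|X|\le\Delta n/C_1^2$. For a large enough constant $C_1$, the nodes within distance $k$ of the endpoints of these arcs induce a small subgraph $F$. The last $k$ updates of an arc in $X$ involve only arcs of $F$. So $|e^{t+k}|\le\mathbf N_F^k|e^t|$ on $X$, and therefore

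$$\|e^{t+k}\|_p\le\tfrac12\|e^t\|_p+C_1\|e^{t+k}\|_2. \tag{20}$$

*Step 2: contraction over a block.* Fix a constant $j$ with $2^{-j}(1+C_1j)\le1/4$. Suppose that $\mathbf S_t$ is $\sigma'$-close for all $t<jk$. For $i\le j$,

$$e^{ik}=\mathbf L^{ik}e^0+\sum_{t<ik}\mathbf L^{ik-1-t}\,\omega\mathbf B(\mathbf S_t-\theta\mathbf I)e^t.$$

By (10) and $\|e^t\|_p\le2^t\|e^0\|_p$, there is a constant $C_2$ with

$$\|e^{ik}\|_2\le\big(2^{-i}+C_2(\sigma')^\alpha\big)\|e^0\|_p.$$

Iterating (20), and choosing the constant $\sigma'$ small enough, we obtain

$$\|e^{jk}\|_p\le\big[2^{-j}(1+C_1j)+2C_1C_2(\sigma')^\alpha\big]\|e^0\|_p\le\tfrac12\|e^0\|_p.$$

*Step 3: induction.* By (15), $\|e^0\|_p=\|z^*\|_p\le C\varepsilon$. Throughout the first block of $jk$ steps, $\|z^t\|_2\le(2^{jk}+1)C\varepsilon$. By (14), all $\mathbf S_t$ in this block are $\sigma'$-close once $\varepsilon_0$ is small. So the error halves over the block.

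The next block starts with a smaller error, and the same argument applies to it. By induction,

$$\|e^t\|_2\le\|e^t\|_p\le C\,2^{-t/(jk)}\varepsilon\quad\text{for all }t.\qquad\square$$
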